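# A SHORT PROOF OF TWO CONVERGENCE THEOREMS FOR CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Zaslavski proved two theorems on the trajectories of a regular vector field associated with a continuous convex function, bounded below, on a Banach space. The first says that the function tends to its infimum along every trajectory which spends an infinite amount of time in some ball. The second is a uniform version for perturbed trajectories, valid when the function is coercive and Lipschitzian on bounded sets. We deduce both theorems, under their original hypotheses, from one elementary inequality obtained by truncating the function at two levels.

2020 *Mathematics Subject Classification.* 37L99, 47J35, 49M99, 90C25.

*Key words and phrases.* Convex function, descent method, perturbed trajectory, regular vector field, truncation.

## 1. Introduction

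A continuous descent method seeks the infimum of a convex function $f$ by following the solutions of $x'=V(x)$, where $V$ is a vector field along which $f$ does not increase. Reich and Zaslavski [8, 9] studied the discrete versions of such methods in general Banach spaces and introduced the class of regular vector fields. In [10] they proved two convergence theorems in continuous time, one for exact and one for perturbed trajectories. Further results on approximate solutions and on stability were obtained with Aizicovici [1, 2]. The present note gives a short common proof of the two theorems of [10].

The harder of the two concerns perturbed trajectories, along which $f$ need not be monotone. The proof in [10] starts from a chain rule for directional derivatives. It then confines the trajectory to a ball by a first exit argument, finds a time at which $f$ is small, produces a sequence of such times by induction, and estimates the growth of $f$ between them.

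The closest other argument we know is the Lyapunov method for ultimate boundedness and input-to-state stability; see [12], [6, Theorem 4.18] and, in infinite dimensions, [4, Theorem 1]. It rests on the fact, which we also use, that a small perturbation preserves strict decrease away from the minimum. It proceeds by showing that sublevel sets are invariant, through an analysis of the times at which their boundaries are reached, and then estimating the time of entry by comparison.

We work instead with the truncation $\min\{b,\max\{a,f\}\}$, which *is* monotone along perturbed trajectories. Its monotonicity gives at once the confinement of the trajectory, the time of entry into $\{f\le a\}$, and the impossibility of leaving that set. No exit times, induction, comparison principle or directional derivatives are needed, and the same inequality handles exact trajectories.

The ingredients are classical. That the derivative of a truncation vanishes where the truncation is active is familiar from Stampacchia's method; see [5, Section 7.4]. Differentiating a convex function along a curve by means of an arbitrary subgradient is the idea of Brézis's chain rule [3, Lemme 3.3]. Our contribution is only their combination in Proposition 3.1, where both facts are proved by noting that a derivative vanishes at a local extremum.

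Section 2 contains the definitions. In Section 3 we prove the inequality and state the two theorems, whose proofs occupy Sections 4 and 5.

## 2. Regular vector fields

Throughout, $(X,\|\cdot\|)$ is a real Banach space with dual $(X^*,\|\cdot\|_*)$, and $f:X\to\mathbb R$ is convex, continuous and bounded below. We write $\inf(f)$ for its infimum, and $\mu$ for Lebesgue measure. We use two standard facts [7, Chapter 1]: $f$ is locally Lipschitzian, and for every $z\in X$ the subdifferential

$$\partial f(z)=\{l\in X^*: f(y)-f(z)\ge l(y-z)\text{ for all }y\in X\}$$

is nonempty.

Let $\mathcal A$ consist of the mappings $V:X\to X$ which are bounded on bounded sets and satisfy

$$l(Vz)\le 0\qquad\text{for all } z\in X,\ l\in\partial f(z). \tag{2.1}$$

No continuity of $V$ is required. Following [9], we call $V\in\mathcal A$ *regular* if for every integer $n\ge1$ there is $\delta(n)>0$ such that

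$$l(Vz)\le-\delta(n)\qquad\text{whenever } \|z\|\le n,\quad f(z)\ge\inf(f)+1/n,\quad l\in\partial f(z). \tag{2.2}$$

Suppose that $f$ is Lipschitzian on bounded sets and that its infimum over some bounded set equals $\inf(f)$. Then, by [9], the fields which are not regular form a $\sigma$-porous subset of $\mathcal A$, for a natural complete metric. This explains the interest of regularity, but it is not used below.

## 3. Continuous descent methods

By a *curve* we mean a mapping from $[0,T]$ or $[0,\infty)$ into $X$ which is absolutely continuous on compact intervals and differentiable almost everywhere. This includes the indefinite Bochner integrals considered in [10]. Everywhere differentiable trajectories are covered too; see Remark 3.4.

**Proposition 3.1.** *Let $T>0$ and $a<b$, and let $x:[0,T]\to X$ be a curve with $f(x(0))<b$ and $f(x(T))>a$. Let $c:[0,T]\to[0,\infty)$ be integrable. Assume that for almost every $t$ with $a<f(x(t))<b$,*

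$$l(x'(t))\le -c(t)\qquad\text{for all } l\in\partial f(x(t)). \tag{3.1}$$

*Then*

$$\int_0^T c(t)\,dt<b-a.$$

*Proof.* Put

$$\varphi(t)=\min\{b,\max\{a,f(x(t))\}\},\qquad t\in[0,T].$$

Being a locally Lipschitzian function of $x(t)$, $\varphi$ is absolutely continuous. Hence $\varphi'(t)$ and $x'(t)$ both exist for almost every $t\in(0,T)$. At such a point there are two cases.

(i) If $\varphi(t)\in\{a,b\}$, then $\varphi$ has an extremum at $t$, so $\varphi'(t)=0$.

(ii) If $a<\varphi(t)<b$, then $\varphi=f\circ x$ near $t$. Take $l\in\partial f(x(t))$. By the definition of $\partial f$, the function $s\mapsto\varphi(s)-l(x(s))$ has a local minimum at $t$, so $\varphi'(t)=l(x'(t))$.

By (3.1), it follows that $\varphi'\le0$ almost everywhere. Thus $\varphi$ is nonincreasing, and

$$a<\varphi(T)\le\varphi(t)\le\varphi(0)<b\qquad\text{for all }t\in[0,T].$$

So case (i) never occurs, $\varphi'\le-c$ almost everywhere, and

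$$\int_0^Tc(t)\,dt\le\varphi(0)-\varphi(T)<b-a.\qquad\square$$

We now state the two theorems of [10], keeping their numbers.

**Theorem 3.2.** *Let $V\in\mathcal A$ be regular, and let $x:[0,\infty)\to X$ be a curve with $x'(t)=V(x(t))$ almost everywhere. If, for some $r>0$,*

$$\lim_{T\to\infty}\mu(\{t\in[0,T]:\|x(t)\|\le r\})=\infty, \tag{3.2}$$

*then $f(x(t))\to\inf(f)$ as $t\to\infty$.*

**Theorem 3.3.** *Suppose that $f$ is Lipschitzian on bounded sets, that $f(z)\to\infty$ as $\|z\|\to\infty$, and that $V\in\mathcal A$ is regular. For all $K_0,\epsilon>0$ there are $N_0,\delta>0$ with the following property. If $T\ge N_0$ and a curve $x:[0,T]\to X$ satisfies*

$$\|x(0)\|\le K_0,\qquad \|x'(t)-V(x(t))\|\le\delta\quad\text{for almost every }t\in[0,T], \tag{3.3}$$

*then $f(x(t))\le\inf(f)+\epsilon$ for every $t\in[N_0,T]$.*

**Remark 3.4.** The statements in [10] speak of "differentiable" mappings. If this is read as differentiability at every point, such mappings are still curves in our sense. Indeed, $x([0,T])$ is then compact and $V$ is bounded on it, so in either theorem $\|x'\|\le M$ almost everywhere on $[0,T]$ for some $M$. An everywhere differentiable real function on a compact interval whose derivative is integrable is an indefinite integral of that derivative [11, Theorem 7.21]. Applying this to $l\circ x$ for each $l\in X^*$ with $\|l\|_*\le1$, we get $\|x(t)-x(s)\|\le M|t-s|$ on $[0,T]$.

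## 4. Proof of Theorem 3.2

Fix an integer $n\ge r$, and let $a=\inf(f)+1/n$ and $b=f(x(0))+2>a$. Set $c(t)=\delta(n)$ if $\|x(t)\|\le r$, and $c(t)=0$ otherwise. Then (3.1) follows from (2.1) and (2.2). By Proposition 3.1, every $T>0$ with $f(x(T))>a$ satisfies

$$\delta(n)\,\mu(\{t\in[0,T]:\|x(t)\|\le r\})<b-a.$$

By (3.2), this inequality fails for all large $T$. Hence $f(x(T))\le\inf(f)+1/n$ for all large $T$, and $n$ can be taken arbitrarily large. $\square$

## 5. Proof of Theorem 3.3

Let $a=\inf(f)+\epsilon$. Since $f$ is bounded on bounded sets, there is $b>a$ such that $f(z)<b$ whenever $\|z\|\le K_0$. By coercivity, there is an integer $n\ge1/\epsilon$ such that $f(z)<b$ implies $\|z\|<n$. Let $L>0$ be a Lipschitz constant of $f$ on the ball $\{\|z\|\le n\}$. If $\|z\|<n$ and $l\in\partial f(z)$, then $l(h)\le f(z+h)-f(z)\le L\|h\|$ for all small $h$, so $\|l\|_*\le L$. Define

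$$\delta=\frac{\delta(n)}{2L},\qquad N_0=\frac{2(b-a)}{\delta(n)}.$$

Let $x$ satisfy (3.3), so that $f(x(0))<b$. For almost every $s$ with $a<f(x(s))<b$, and every $l\in\partial f(x(s))$, we obtain from (2.2) and (3.3) that

$$l(x'(s))=l\big(V(x(s))\big)+l\big(x'(s)-V(x(s))\big)\le-\delta(n)+L\delta=-\delta(n)/2.$$

If $t\in(0,T]$ and $f(x(t))>a$, then Proposition 3.1, applied on $[0,t]$ with $c\equiv\delta(n)/2$, gives $t\,\delta(n)/2<b-a$, that is, $t<N_0$. Therefore $f(x(t))\le\inf(f)+\epsilon$ for all $t\in[N_0,T]$. $\square$
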